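# A Short Proof of Inapproximability for Two-Sided Markets with Departures

Claude

*Autonomous unpublished manuscript*

## Abstract

A content platform keeps its users only if they receive relevant recommendations, and keeps its creators only if they receive an audience. Huttenlocher, Li, Lyu, Ozdaglar and Siderius proved that maximum engagement under these constraints is NP-hard to approximate within any constant factor, in every fixed dimension $D\ge 6$. Their proof rests on the inapproximability of maximum independent set, and hence on probabilistically checkable proofs. We give a short elementary proof whose only outside ingredient is the NP-completeness of exact cover. When users are the vertices of a graph and creators are its edges, the groups of players that the platform can retain are exactly the regular subgraphs. It is therefore NP-hard even to decide whether the optimum is positive, which excludes every approximation factor. We also prove the complementary result for users who never leave, by a direct greedy argument that raises the guarantee from $1/e-\epsilon$ to $1-e^{-1/2}$.

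## 1 Introduction

A recommendation platform depends on two populations that sustain each other. Users stay for content that suits them, and creators stay for the attention of users, so a departure on one side can cause departures on the other. Huttenlocher et al. (2024) model this interaction and show that the best long-run policy is described by a *maximum stable set*: a group of users and creators, matched so that nobody leaves, with the greatest total engagement. Their main theorem says that this optimum is NP-hard to compute or to approximate within a constant factor, even when preferences are vectors in six dimensions.

Their proof represents the vertices of a graph by creators and its edges by users. Type vectors are adjusted in several stages until all incident pairs have exactly the same engagement, and auxiliary users equalize the degrees. Total engagement is then proportional to the size of an independent set. The approximation gap is imported from Zuckerman (2007), whose theorem builds on the theory of probabilistically checkable proofs (PCPs).

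We exchange the two roles. Suppose each vertex is a user who needs three creators, and each edge is a creator who needs both of her endpoints. A stable set is then the same thing as a 3-regular subgraph. Deciding whether a nonempty one exists is a classical NP-complete problem, and we include a short proof of this fact. The gap is now between zero and positive engagement, so we need no PCPs, no auxiliary users and no calculation of the objective. The types only have to put each dot product on the correct side of a threshold, and a single formula does this.

Huttenlocher et al. contrast their theorem with a $(1/e-\epsilon)$-approximation for markets in which only creators depart. We give a short proof of that result as well, so that both halves of the contrast become elementary.

### 1.1 Literature Review

The closest work is Huttenlocher et al. (2024), which contains the only earlier proof of the hardness theorem that we know. We keep one of its ideas, the encoding of an edge $\{p,q\}$ by the polynomial $(t-p)^2(t-q)^2$. This device is familiar from cyclic polytopes (Gale 1963). Realizing a sign pattern by low-degree polynomials is likewise standard in the study of sign rank (Alon et al. 1985, 2016). With one recommendation per user, the market is a case of matching with lower quotas, whose inapproximability without geometric restrictions was shown by Arulselvan et al. (2018).

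The NP-completeness of the cubic subgraph problem is recorded by Garey and Johnson (1979), who credit Chvátal, and was strengthened by Plesník (1984). Reducing from exact cover is an established route to it, and we claim no novelty for Lemma 3. Biró et al. (2018) use cubic subgraphs to show that testing core membership is hard in matching games with multiple partners. Lyakh (2026) obtains a gap between zero and positive value in a different assignment model, where participants require friends in their group.

The market with only creator departures originates with Mladenov et al. (2020). Both they and Huttenlocher et al. argue that optimal engagement is submodular in the set of retained creators, through a long analysis of reassignments. Our algorithm does not use this property. It combines the greedy analysis of Nemhauser et al. (1978) with the idea of reserving half of the capacity for a later repair, which Kulik et al. (2019) apply to another assignment problem.

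## 2 The Model of Content Recommendations

### 2.1 Types and Participation Constraints

An instance has $U$ users and $C$ creators. User $i$ and creator $j$ have *types* $u_i,c_j\in\mathbb R^D_{\ge0}$ of Euclidean norm one. The instance also specifies a number of recommendations $K\ge1$, an engagement threshold $\bar e\in[0,1]$ and an integer audience threshold $\bar a\ge0$. User $i$ is *happy* with creator $j$ if $u_i^Tc_j\ge\bar e$.

### 2.2 Stable Sets and the Platform Objective

**Definition 1 (Stable set).** A *stable set* consists of a set of users $\mathcal U$, a set of creators $\mathcal C$ and recommendations $R(i)\subseteq\mathcal C$ for $i\in\mathcal U$, such that:

- each $R(i)$ consists of exactly $K$ creators, and $i$ is happy with all of them;
- each $j\in\mathcal C$ belongs to $R(i)$ for at least $\bar a$ users $i\in\mathcal U$.

Its *total engagement* is $\sum_{i\in\mathcal U}\sum_{j\in R(i)}u_i^Tc_j$.

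The empty set is stable. We write $\mathrm{OPT}$ for the largest total engagement of a stable set. For $c\ge1$, a *$c$-approximation* is a stable set with total engagement at least $\mathrm{OPT}/c$.

## 3 Hardness of Approximation with Two-Sided Departures

The following is Theorem 2 of Huttenlocher et al. (2024).

**Theorem 1 (Inapproximability).** *Fix $D\ge6$ and $c\ge1$. On instances of dimension $D$, it is NP-hard to find a $c$-approximation. In particular, it is NP-hard to find a maximum stable set.*

A $c$-approximation has positive engagement exactly when $\mathrm{OPT}>0$. Theorem 1 thus follows from the next statement, even if $c$ is allowed to depend on the instance.

**Theorem 2 (Hardness of retaining anyone).** *Fix $D\ge6$. It is NP-hard to decide whether $\mathrm{OPT}>0$ on instances of dimension $D$, even with $K=3$, $\bar a=2$ and $\bar e=6/7$.*

Throughout, subgraphs need not be induced, and a graph is *cubic* if it is 3-regular.

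### 3.1 Constructing the Types

**Lemma 1 (Types for a graph).** *Let $D\ge 6$, and let $G$ be a graph on $\{1,\dots,n\}$, possibly with loops and parallel edges. There are types $u_i$ for the vertices and $c_j$ for the edges such that $u_i^Tc_j>6/7$ if $i$ is an endpoint of $j$, and $u_i^Tc_j<6/7$ otherwise.*

*Proof.* We may take $D=6$ and append zeros afterwards. Let $\mathbf 1\in\mathbb R^6$ be the all-ones vector, and fix an orthonormal basis $h_0,\dots,h_4$ of $\mathbf 1^\perp$. For a vertex $i$, put $x_i=\sum_{k=0}^4 i^kh_k$. For an edge $j$ with endpoints $p,q$, put $y_j=\sum_{k=0}^4 b_kh_k$, where $b_k$ is the coefficient of $t^k$ in $1-2(t-p)^2(t-q)^2$. Then
$$x_i^Ty_j=1-2(i-p)^2(i-q)^2,$$
which is $1$ if $i\in\{p,q\}$ and at most $-1$ otherwise. Define
$$u_i=\frac1{\sqrt7}\Big(\mathbf 1+\frac{x_i}{\|x_i\|}\Big),\qquad c_j=\frac1{\sqrt7}\Big(\mathbf 1+\frac{y_j}{\|y_j\|}\Big).$$
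These vectors are non-negative, because every coordinate of a unit vector is at least $-1$. Since $x_i$ and $y_j$ are orthogonal to $\mathbf 1$, the vectors $u_i$ and $c_j$ have norm one and satisfy
$$u_i^Tc_j=\frac67+\frac{x_i^Ty_j}{7\,\|x_i\|\,\|y_j\|}.\tag{1}$$
The last term has the required sign. ∎

Each type takes a constant number of arithmetic operations and square roots to compute. Square roots also occur in the original construction. For readers who require rational input, Appendix A.1 replaces our types by rational unit vectors with $O(\log n)$ bits.

### 3.2 Stable Sets Are Regular Subgraphs

Given a loopless graph $G$, create a user for each vertex and a creator for each edge, with the types of Lemma 1. Set $\bar e=6/7$ and $\bar a=2$. Each user is happy with precisely the edges at her vertex.

**Lemma 2 (Stable sets).** *In this instance, $\mathrm{OPT}>0$ if and only if $G$ has a nonempty $K$-regular subgraph.*

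*Proof.* Take a stable set with positive engagement, so that $\mathcal U\neq\emptyset$. An edge in $\mathcal C$ needs two users, and only its endpoints are happy with it. Both endpoints therefore lie in $\mathcal U$ and are assigned to it. Hence $(\mathcal U,\mathcal C)$ is a subgraph in which the edges at $i$ are exactly the $K$ members of $R(i)$.

Conversely, take a nonempty $K$-regular subgraph and recommend to each of its vertices its $K$ incident edges. Every edge of the subgraph receives two users. This is a stable set, and its engagement is positive. ∎

### 3.3 Completing the Reduction

It remains to recall why cubic subgraphs are hard to detect. In *exact cover by 3-sets*, we are given a set $X$ with $|X|\ge3$ and a family of three-element subsets, called triples. The question is whether some subfamily partitions $X$. This problem is NP-complete (Karp 1972, Garey and Johnson 1979).

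**Lemma 3 (Cubic subgraphs).** *It is NP-hard to decide whether a graph has a nonempty cubic subgraph.*

*Proof.* We may assume that every triple contains an element that lies in only two triples. To arrange this, replace each triple $\{x,y,z\}$ by $\{x,a,b\}$, $\{y,z,d\}$ and $\{a,b,d\}$, using three new elements $a,b,d$ each time. An exact cover must use either the first two of these triples or the third alone, so the answer is unchanged.

Form a graph by joining each triple to its three elements. Add a cycle on $2|X|$ new vertices, and join each element to two cycle vertices of its own. If there is an exact cover, then its triples, all the elements and the cycle induce a cubic subgraph.

Conversely, let $H$ be a nonempty cubic subgraph. Triples and cycle vertices have degree three, so those in $H$ have all their edges in $H$. No two elements are adjacent, so $H$ contains a triple or a cycle vertex. If it contains a triple, then it contains an element that lies in only two triples, and this element needs an edge to the cycle. In either case $H$ contains a cycle vertex. It therefore contains the whole cycle, and every element with both of its edges to the cycle. Each element has exactly one further edge in $H$, so the triples in $H$ form an exact cover. ∎

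*Proof of Theorems 1 and 2.* With $K=3$, Lemma 2 reduces the problem of Lemma 3 to deciding whether $\mathrm{OPT}>0$, and the instance is built in polynomial time. This proves Theorem 2, and Theorem 1 follows. ∎

Appendix A.2 extends the argument to every fixed $K\ge3$.

## 4 One-Sided Creator Participation Constraints

When $\bar e=0$, every user is happy with every creator. For this case, Theorem 1 of Huttenlocher et al. (2024) gives a polynomial-time algorithm that achieves $(1/e-\epsilon)\,\mathrm{OPT}$. The next result implies theirs, since $1-e^{-1/2}>0.39>1/e$.

**Theorem 3 (Approximation without user constraints).** *If $\bar e=0$, a deterministic polynomial-time algorithm finds a stable set with total engagement at least $(1-e^{-1/2})\,\mathrm{OPT}$. This holds for all $K$, and for arbitrary non-negative weights in place of the dot products.*

The algorithm greedily assigns groups of $\bar a$ users to creators until it has spent about half of the $KU$ available recommendations. Each user then keeps her best $K$ creators. This may leave some creators short of an audience, but the unspent half is enough to restore it. The case $\bar a>U/2$ is handled directly. Appendix B gives the full proof.

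## 5 Conclusion and Future Work

With departures on both sides, it is already NP-hard to tell whether a platform can retain anyone. This accounts for the inapproximability of maximum engagement without any appeal to PCPs. With creator departures alone, a greedy algorithm achieves a constant factor. Our arguments leave two questions unanswered.

- What is the smallest dimension in which deciding $\mathrm{OPT}>0$ is NP-hard?
- What is the best polynomial-time approximation factor when $\bar e=0$?

## Appendix A Additional Notes on the Reduction

### A.1 Rational Types

In Lemma 1, take $h_k$ to be the normalization of $(1,\dots,1,-(k+1),0,\dots,0)$, with $k+1$ leading ones. The types can then be computed to any inverse-polynomial accuracy in polynomial time. We have $\|x_i\|\le3n^4$ and
$$\|y_j\|\le\sum_k|b_k|\le1+2(1+n)^4\le33n^4.$$
By (1), each $u_i^Tc_j$ differs from $6/7$ by at least $1/(693n^8)$.

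To round while staying on the unit sphere, use the stereographic map
$$\sigma(s)=\frac{(2s,\;1-\|s\|^2)}{1+\|s\|^2},\qquad s\in\mathbb R^5.$$
Its values are unit vectors, and
$$\|\sigma(s)-\sigma(s')\|^2=\frac{4\|s-s'\|^2}{(1+\|s\|^2)(1+\|s'\|^2)}\le4\|s-s'\|^2.$$
A type $z\in\mathbb R^6$ equals $\sigma(s)$ for $s=(z_1,\dots,z_5)/(1+z_6)$, where $s\ge0$ and $\|s\|\le1$. Put $\eta=1/(3000n^8)$. Compute a rational $s'$ with $O(\log n)$ bits such that $0\le s'\le s$ coordinatewise and $\|s-s'\|\le\eta$. Then $\sigma(s')$ is a non-negative rational unit vector within $2\eta$ of $z$.

Rounding every type in this way changes each dot product by at most $4\eta<1/(693n^8)$. The inequalities of Lemma 1 are therefore preserved.

### A.2 Other Values of $K$

Huttenlocher et al. (2024, Appendix B.3) use a separate construction to show that exact optimization is NP-hard for each fixed $K\ge3$ and $D\ge7$. A small change to Lemma 3 gives more.

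**Corollary 1 (Fixed $K$).** *Theorem 2, and hence Theorem 1, holds for every fixed $K\ge3$ and $D\ge6$.*

*Proof.* In Lemma 3, use a cycle of length $(K-1)|X|$ and give each element $K-1$ cycle vertices of its own. Take two copies of the resulting graph, and join each triple and each cycle vertex to its twin by $K-3$ parallel edges. These vertices now have degree $K$.

An exact cover, used in both copies, gives a $K$-regular subgraph. Conversely, a nonempty $K$-regular subgraph contains a triple or a cycle vertex in some copy. Since $K>2$, the argument of Lemma 3 shows that it contains the whole cycle of that copy and all edges leaving it. Each element of that copy has exactly one further edge in the subgraph, which gives an exact cover. Lemmas 1 and 2 allow parallel edges, so they complete the reduction. ∎

**Remark.** The original reduction has $K=1$, although the statement of Theorem 1 does not restrict $K$. For $K=1$, testing $\mathrm{OPT}>0$ is easy, because each creator in a stable set forms a stable set with her audience alone. Our gap argument thus does not apply to this value.

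Lemma 1 still shortens the original reduction in that case. In a simple graph of maximum degree $\Delta\ge1$, add $\Delta-\deg(v)$ loops at each vertex $v$. Let vertices be creators and edges be users, with $K=1$, $\bar a=\Delta$ and $\bar e=6/7$. Each creator needs all of her incident users, so the retainable sets of creators are exactly the independent sets $S$ of the original graph. The engagement lies between $\frac67\Delta|S|$ and $\Delta|S|$. Constant-factor hardness follows because, for every $\epsilon>0$, it is NP-hard to approximate maximum independent set within $n^{1-\epsilon}$ (Zuckerman 2007).

## Appendix B Proof of Theorem 3

### B.1 Preliminary Cases

Write $w_{ij}\ge0$ for the engagement of user $i$ with creator $j$. We may assume $\bar a\ge1$, since creators without an audience can be dropped. We may also assume $C\ge K$ and $U\ge\bar a$, since otherwise $\mathrm{OPT}=0$.

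Suppose that $\bar a>U/2$. A stable set has at most $KU/\bar a<2K$ creators, and creator $j$ contributes at most $W_j=\sum_iw_{ij}$. Assign every user to the $K$ creators with the largest $W_j$. This is stable and achieves at least $\mathrm{OPT}/2$, which suffices. From now on, $\bar a\le U/2$.

### B.2 The Algorithm

Let $M$ be any set of user-creator pairs. For each user $i$, list the weights $w_{ij}$ with $(i,j)\in M$, together with $K$ zeros. Let $F_i(M)$ be the sum of the $K$ largest entries, and put $F(M)=\sum_iF_i(M)$.

Start with $M=\emptyset$ and let $T=\lceil KU/(2\bar a)\rceil$.

1. Repeat $T$ times: *pick* a creator $j$ and a set $A$ of $\bar a$ users to maximize $F(M\cup(A\times\{j\}))$, and add $A\times\{j\}$ to $M$. A creator may be picked more than once.
2. For each user with more than $K$ pairs, keep only her $K$ heaviest.
3. While some picked creator has fewer than $\bar a$ users, give her a new user who has fewer than $K$ creators.
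4. If at least $K$ creators were picked, use them to bring each user up to $K$ creators. Otherwise, extend the picked creators to a set of size $K$ and assign every user to all of them.

### B.3 Performance Guarantee

**Lemma 4 (Greedy progress).** *Step 1 runs in polynomial time and ends with $F(M)\ge(1-e^{-1/2})\,\mathrm{OPT}$.*

*Proof.* Consider one round. Let $\tau_i\ge 0$ be the $K$th largest entry in the list of user $i$, and write $x^+=\max(x,0)$. Then
$$F_i(M)=K\tau_i+\sum_{j:(i,j)\in M}(w_{ij}-\tau_i)^+.$$
Put $\delta_{ij}=(w_{ij}-\tau_i)^+$ for $(i,j)\notin M$, and $\delta_{ij}=0$ otherwise. Adding $A\times\{j\}$ raises $F$ by $\sum_{i\in A}\delta_{ij}$. The best gain $g$ can therefore be found by sorting these numbers for each creator.

Let $M^*$ be the set of pairs of a maximum stable set. Each user has at most $K$ pairs in $M^*$, and $w_{ij}\le\tau_i+(w_{ij}-\tau_i)^+$. Summing gives
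$$\mathrm{OPT}\le F(M)+\sum_{(i,j)\in M^*}\delta_{ij}.$$
Each creator $j$ that occurs in $M^*$ has at least $\bar a$ users there. The average of $\delta_{ij}$ over these users is at most the average of the largest $\bar a$ values, which is at most $g/\bar a$. Since $|M^*|\le KU$, we obtain $\mathrm{OPT}-F(M)\le KUg/\bar a$. The gap after the round is thus at most $1-\bar a/(KU)$ times the gap before it. After $T$ rounds,
$$\mathrm{OPT}-F(M)\le e^{-T\bar a/(KU)}\,\mathrm{OPT}\le e^{-1/2}\,\mathrm{OPT}.\qquad∎$$

**Lemma 5 (Restoring audiences).** *The user required in Step 3 always exists.*

*Proof.* Throughout Steps 1–3, a creator who was picked $m$ times has at most $m\bar a$ users. Suppose a picked creator $j$ has fewer than $\bar a$ users. The other creators have at most $(T-1)\bar a<KU/2$ pairs in total, so fewer than $U/2$ users have $K$ creators other than $j$. Also, fewer than $\bar a\le U/2$ users have $j$. Some user lies in neither group, and she can be given to $j$. ∎

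*Proof of Theorem 3.* By Lemma 4, the pairs kept in Step 2 have total weight at least $(1-e^{-1/2})\,\mathrm{OPT}$. Steps 3 and 4 only add pairs, at most $KU$ in all. By Lemma 5, Step 3 ends with at least $\bar a$ users for each picked creator and at most $K$ creators for each user. Step 4 gives each user exactly $K$ creators, and any creator that it introduces receives all $U\ge\bar a$ users. Since $\bar e=0$, the result is a stable set. ∎
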